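# On Dynamic Mode Decomposition from One Short Trajectory and its Optimal Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular Liouville dynamic mode decomposition converges in norm when the data are rich enough. This paper shows that, for a generic system in any dimension $n\ge2$, one trajectory segment is rich enough, however short it is. If any nonconstant segment is cut into $M$ pieces, the resulting finite-rank operator approximates the Liouville operator with error $\exp(-M^{1/n+o(1)})$. No operator of rank $M$ achieves a better exponent. Neither chaos nor coverage of the state space is required, and the segment may lie on a periodic orbit. Occupation kernel regression is shown to attain the optimal exponent under bounded measurement noise. Convergence without a rate is also proved for almost every member of a sequence of spaces that exhausts the polynomial vector fields.

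## 1. Introduction

Dynamic mode decomposition (DMD) uses measured trajectories to build finite-rank approximations of an operator associated with a system $\dot x=f(x)$. For Koopman operators, the standard guarantee is convergence in the strong operator topology (Korda and Mezić, 2018). Rosenfeld and Kamalapurkar (2023) obtained norm convergence by letting the Liouville operator $A_fg=\nabla g\cdot f$ act between two Bargmann–Fock spaces. Abudia, Rosenfeld, and Kamalapurkar (2024) developed this idea into singular Liouville DMD (SLDMD) and identified the resulting model with unregularized occupation kernel regression (OKR).

These guarantees give no rate, and they assume that the occupation kernels of the data span a dense subspace. Rosenfeld and Kamalapurkar (2023) justify the assumption by starting trajectories at every point of the state space. In practice, there is often just one trajectory.

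This paper shows that, for a generic $f$, every nonconstant trajectory segment, cut arbitrarily into $M$ pieces, yields an SLDMD operator with
$$\|A_f-P_rA_fP_d\|=\exp\big(-M^{1/n+o(1)}\big).$$
The exponent $1/n$ is also that of the truncated singular value decomposition of $A_f$, which requires full knowledge of $f$. Each exponent below $1/n$ is attained on an open and dense set of systems, and in particular by a dense set of polynomial systems (Theorem 1).

Earlier single-trajectory results are of a different kind. Boullé et al. (2026) treat finite dictionaries, and Kachaiev et al. (2026) treat long ergodic trajectories. The closest work is Shumaylov et al. (2025). It reduces identifiability among analytic fields to sets of uniqueness and obtains such sets from chaotic attractors of large dimension. Superpolynomial rates for extended DMD are known for independent samples (Fassler et al., 2026).

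There are also zero and doubling estimates for polynomials on transcendental curves (Coman and Poletsky, 2007; Binyamini and Salant, 2026; see also Brudnyi, 2008). Truncating a Taylor series does not reduce the present problem to them. A normalized polynomial of degree $k$ can be as small as $e^{-ck^n}$ on the segment, which is far below the truncation error.

The proof continues the segment to complex time. A system of Riccati equations, built from the modular group, is shown to spread information from one complex trajectory to an open set at nearly the best possible cost. A copy of this system is then inserted, by a small perturbation, where every complex trajectory of interest reaches it. Robust families of holonomy contractions were used by Loray and Rebelo (2003) to produce dense complex trajectories, and Golenishcheva-Kutuzova and Kleptsyn (2008) proved generic density in $\mathbb C^2$. The subdivision argument for doubling indices follows an idea found in Donnelly and Fefferman (1988) and Logunov and Malinnikova (2018).

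## 2. Compact Liouville Operators and Occupation Kernels

Throughout, $n\ge2$ and $m=n-1$. The closed polydisc with center $v$ and radius $\rho$ is denoted by $B(v,\rho)$, and $B_\rho=B(0,\rho)$. The positive constants $c$ and $C$ may change from line to line.

### 2.1 The Finite-rank Representation

The space $F^2_\mu$, with reproducing kernel $\exp(x^\top y/\mu)$, consists of the real power series $g=\sum g_\alpha x^\alpha$ for which
$$\|g\|_\mu^2=\sum_\alpha g_\alpha^2\,\mu^{|\alpha|}\alpha!=(\pi\mu)^{-n}\int_{\mathbb C^n}|g|^2e^{-|x|^2/\mu}<\infty .$$
Its members are entire and satisfy $|g(x)|\le\|g\|_\mu e^{|x|^2/(2\mu)}$ on $\mathbb C^n$.

Fix $\mu_r<\mu_d$ and any $\nu>0$ with $1/\mu_r>1/\mu_d+1/\nu$. Let $H_d=F^2_{\mu_d}$ and $H_r=F^2_{\mu_r}$. The space of systems is $\mathcal X=(F^2_\nu)^n$, in which the polynomial fields are dense.

For $f\in\mathcal X$, the pointwise bound and Cauchy's estimate show that $A_f$ is bounded from $H_d$ to $F^2_{\mu'}$ for some $\mu'>\mu_r$. If $\Pi_k$ denotes truncation at degree $k$, it follows that
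$$\|(I-\Pi_k)A_f\|_{H_d\to H_r}\le Ce^{-ck}.\tag{1}$$
In particular, $A_f:H_d\to H_r$ is compact.

Let $\gamma:[0,T]\to\mathbb R^n$ be a nonconstant solution of $\dot x=f(x)$, and let $0=t_0<\dots<t_M=T$. The occupation kernels $r_j\in H_r$ and the kernel differences $d_j\in H_d$ are defined by
$$\langle g,r_j\rangle=\int_{t_{j-1}}^{t_j}g(\gamma(t))\,dt,\qquad \langle h,d_j\rangle=h(\gamma(t_j))-h(\gamma(t_{j-1})).$$
They satisfy $A_f^*r_j=d_j$. Let $P_r$ and $P_d$ be the orthogonal projections onto their spans.

The SLDMD operator is $P_rA_fP_d$. The SLDMD model $\hat f_M$ has components $P_rA_fP_d\,x_i$. It is computed from the data as $\hat f_M=DG_r^+r$, where $G_r$ is the Gram matrix of the $r_j$ and $D$ has columns $\gamma(t_j)-\gamma(t_{j-1})$ (Abudia et al., 2024).

The $d_j$ are orthogonal to the constants, so their span is never dense. The first proposition shows that such density is not needed.

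**Proposition 1.** *The error $E_M:=\|A_f-P_rA_fP_d\|$ satisfies*
$$E_M=\sup\{\|A_f^*g\|:\ \|g\|_{\mu_r}=1,\ g\perp r_1,\dots,r_M\}.$$
*Moreover, $\|f_i-\hat f_{M,i}\|_{\mu_r}\le\sqrt{\mu_d}\,E_M$.*

*Proof.* If $h\perp d_j$ for all $j$, then $A_fh\perp r_j$ for all $j$. Hence $P_rA_fP_d=P_rA_f$ and $E_M=\|A_f^*(I-P_r)\|$. The second claim follows from $f_i=A_fx_i$. ∎

**Proposition 2.** *If $f\ne0$, then every operator $A$ of rank at most $M$, with $M\ge2$, satisfies $\|A_f-A\|\ge\exp(-CM^{1/n}\log M)$.*

*Proof.* Choose $y\in\mathbb R^n$ and $i$ with $f_i(y)\neq0$, and let $k=\lceil(n!M)^{1/n}\rceil$. The polynomials $(x_i-y_i)P$ with $\deg P\le k$ form a space of dimension greater than $M$. This space contains a unit vector $h$ with $Ah=0$.

Since $h$ vanishes on a hyperplane transverse to $f$ at $y$, integration along the complex flow gives $\max_{B(y,\rho)}|h|\le C\|A_fh\|$ for a fixed $\rho>0$. Cauchy's estimate gives $1=\|h\|\le e^{Ck\log k}\max_{B(y,\rho)}|h|$. ∎

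### 2.2 From Samples to Complex Time

Choose $a>0$, with $T/a$ an integer, so small that $\gamma$ is holomorphic near the closed $10a$-neighborhood of $[0,T]$ in $\mathbb C$. Let $\mathbb D_l=\{|t-la|\le a\}$ for $0\le l<T/a$.

**Proposition 3.** *Let $\|g\|_{\mu_r}\le1$ and $\Psi(t)=\int_0^tg(\gamma(s))\,ds$. The following hold with constants independent of $g$ and of the partition.*

*(i) If $g\perp r_1,\dots,r_M$, then $|g\circ\gamma|\le Ce^{-cM}$ on some $\mathbb D_l$. For the uniform partition, this holds on every $\mathbb D_l$.*

*(ii) If the partition is uniform and $|\Psi(t_j)|\le\eta\le1$ for all $j$, then $|g\circ\gamma|\le C\exp(-c\min\{M,\log(1/\eta)\})$ on $\mathbb D_0$.*

*Proof.* Let $P$ interpolate $\Psi$ at $k$ nodes in $[la,(l+1)a]$. Hermite's formula gives $|\Psi-P|\le C3^{-k}$ for $|t-la|\le2a$.

In case (i), $P=0$. One of the intervals contains at least $aM/T-1$ nodes, and all of them do if the partition is uniform.

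In case (ii), for $k\le aM/T$, select $k$ equally spaced nodes in $[0,a]$ with spacing at least $a/(2k)$. Lagrange's formula gives $|P|\le\eta(12k)^{k-1}/(k-1)!\le C^k\eta$. Take $k$ to be a small multiple of $\min\{M,\log(1/\eta)\}$.

In both cases, Cauchy's estimate for $\Psi'$ completes the proof. ∎

The following section shows how smallness on one such disc can spread to an open subset of $\mathbb C^n$.

## 3. Propagation of Smallness from a Complex Trajectory

A *leaf* of an entire vector field is a maximal nonconstant orbit in complex time. It is a connected immersed Riemann surface in $\mathbb C^n$.

Let $\Delta$ be a closed disc in a leaf, and let $0<\beta<1$. The leaf is called *$\beta$-determining* if there are constants $R,c,C$ such that, for all entire $g$ and all $N\ge0$,
$$|g|\le1\text{ on }B_R,\quad |g|\le e^{-N}\text{ on }\Delta\quad\Longrightarrow\quad |g|\le Ce^{-cN^\beta}\text{ on }B_1.\tag{2}$$

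Two standard facts are used repeatedly (see Ransford, 1995).

- *Two-constants theorem.* If a holomorphic function is bounded by $1$ on a plane domain and by $e^{-N}$ on a closed subdisc, then it is bounded by $e^{-\omega N}$, where $\omega$ is the harmonic measure of the subdisc.
- *Three-circles theorem.* The function $\log\max_{B(v,\rho)}|g|$ is convex in $\log\rho$.

The first, applied along a chain of discs in the leaf, shows that the definition does not depend on $\Delta$. The second shows that $B_1$ can be replaced by any bounded set with nonempty interior, after enlarging $R$. The definition is therefore invariant under affine changes of coordinates.

### 3.1 Subdivision of the Doubling Index

For a function $\psi\not\equiv0$ that is holomorphic near $B_8\subset\mathbb C^m$, write $[\psi]_E=\log\max_E|\psi|$. Its doubling index is $I(\psi)=[\psi]_{B_8}-[\psi]_{B_2}$.

**Proposition 4.** *Let $0<s\le\rho\le1/2$, and let $V\subset[-1,1]$ be a nonempty set whose points are at least $s$ apart. The following hold with $C$ depending only on $m$.*

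*(i) Every $v\in V^m$ satisfies $[\psi]_{B(v,s)}\ge[\psi]_{B_8}-C\log(1/s)\,I(\psi)$.*

*(ii) Some $v\in V^m$ satisfies*
$$[\psi]_{B(v,\rho)}-[\psi]_{B(v,s)}\le C\,\frac{\rho}{s}\,\frac{\log^2(1/s)}{|V|}\,I(\psi).$$

*(iii) If $I(\psi)\le1/10$, then $|\psi|\ge\frac12\max_{B_8}|\psi|$ throughout $B_2$.*

*Proof.* Normalize so that $[\psi]_{B_8}=0$. Since $B_2\subset B(v,3)$ and $B(v,7)\subset B_8$, the three-circles theorem gives
$$[\psi]_{B(v,s)}\ge-\Lambda,\qquad \Lambda:=I(\psi)\frac{\log(7/s)}{\log(7/3)}.$$
This proves (i).

For (ii), enlarge the radii from $s$ to $\rho$ one coordinate at a time. Fix $i$, and fix $v_j\in V$ for $j\ne i$. Let $\phi(\zeta)$ be the maximum of $\log|\psi(p)|$ subject to $p_i=\zeta$, $|p_j-v_j|\le\rho$ for $j<i$, and $|p_j-v_j|\le s$ for $j>i$.

The function $\phi$ is subharmonic and nonpositive on $|\zeta|<8$. By (i), it is at least $-\Lambda$ somewhere in $|\zeta|\le2$. The Riesz decomposition and Harnack's inequality therefore give
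$$\phi(\zeta)=\int_{|\xi|\le4}\log|\zeta-\xi|\,d\varpi(\xi)+H(\zeta),$$
where $\varpi\ge0$ has mass at most $C\Lambda$, and $H$ is harmonic with $|\nabla H|\le C\Lambda$ on $|\zeta|\le2$. Bounding the maximum on the smaller disc from below by the circle mean yields
$$\max_{|\zeta-v_i|\le\rho}\phi-\max_{|\zeta-v_i|\le s}\phi\le\int\log\frac{|v_i-\xi|+\rho}{\max\{|v_i-\xi|,s\}}\,d\varpi(\xi)+C\Lambda\rho.$$
The integrand is at most $\rho/\max\{|v_i-\xi|,s\}$. Since $V$ is real and $s$-separated, the sum of the right-hand side over $v_i\in V$ is at most $C\Lambda(\rho/s)\log(1/s)$. Averaging over $V^m$ and summing over $i$ proves (ii).

For (iii), choose $p'\in B_2$ with $|\psi(p')|\ge0.9$, and let $p\in B_2$. The function $\psi(p'+\zeta(p-p'))$ is bounded by $1$ for $|\zeta|\le3/2$. The Schwarz–Pick lemma gives $|\psi(p)|\ge(0.9-2/3)/(1-0.6)>1/2$. ∎

### 3.2 A Modular Riccati Equation

Let $J$ be the reciprocal of the elliptic modular lambda function. The following properties are classical (Nehari, 1952, Chapter VI).

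- $J$ is a universal covering of $\mathbb C\setminus\{0,1\}$ by the upper half-plane, and it is invariant under the congruence group $\Gamma(2)$.
- $J$ maps the positive imaginary axis onto $(1,\infty)$.
- $1/J$ is a holomorphic function of $e^{i\pi\tau}$ with a simple zero at $0$.
- The Schwarzian derivative of $J^{-1}$ is $(z^2-z+1)/(2z^2(z-1)^2)$.

Define
$$W(\tau,p)=\frac1{J'(\tau)}\left(\frac1{\tau-p}+\frac{J''(\tau)}{2J'(\tau)}\right).$$
Differentiation shows that, for each constant $p$, the curve $z=J(\tau)$, $w=W(\tau,p)$ solves
$$\frac{dw}{dz}=\Phi(z,w):=-w^2-\frac{z^2-z+1}{4z^2(z-1)^2}.$$
Its only possible pole is at $\tau=p$. Differentiating $J\circ U=J$ twice gives
$$W(U^{-1}\tau,p)=W(\tau,Up),\qquad U\in\Gamma(2).\tag{3}$$
Also, $W(\tau,0)$ is real when $\tau$ is purely imaginary.

By the third property, there are $R_0>1$ and a domain $\mathcal H\subset\{\operatorname{Im}\tau>10\}$, containing a half-plane, such that $J:\mathcal H\to\{|z|>R_0\}$ is a covering with deck group generated by $\tau\mapsto\tau+2$. Fix $\tau_*=-20+iY$ with $\Delta_*:=\{|\tau-\tau_*|\le1/2\}\subset\mathcal H$.

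The next proposition supplies about $Q^2$ separated branches. Passing to any one of them costs only a factor of about $Q^{-2}$ in the exponent of smallness. This balance is the source of the exponent $1/n$.

**Proposition 5.** *There are $c_0,c_1>0$ such that, for every large $Q$, there exist a finite set $\mathcal U\subset\Gamma(2)$ with $|\mathcal U|\ge c_0Q^2$ and an open rectangle $\Omega$ with the following properties.*

*(i) The images of $\{|p|\le8\}$ under the members of $\mathcal U$ lie in the unit disc and are at least $1/(12Q^2)$ apart. For $|p|,|p'|\le8$,*
$$\frac{|p-p'|}{3600Q^2}\le|Up-Up'|\le\frac{|p-p'|}{144Q^2}.$$

*(ii) The closure of $\Omega$ is a compact subset of $\{\operatorname{Im}\tau>0,\ \operatorname{Re}\tau\le-10\}$. The rectangle contains $\Delta_*$ and every $U^{-1}\Delta_*$. On each $U^{-1}\Delta_*$, the harmonic measure of $\Delta_*$ in $\Omega$ is at least $c_1Q^{-2}$.*

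*Proof.* Consider the coprime pairs $0<a<b$ with $b$ even and $Q\le b\le2Q$. By the average order of Euler's function, there are at least $c_0Q^2$ of them.

For each pair, solve $ab'-a'b=1$. Adding multiples of $(a,b)$ to $(a',b')$, arrange that $a'$ is even and $20\le b'/b<22$. Then $Up=(ap+a')/(bp+b')$ belongs to $\Gamma(2)$, and
$$Up=\frac ab-\frac1{b^2(p+b'/b)},\qquad U^{-1}\tau=-\frac{b'}b-\frac1{b^2(\tau-a/b)}.$$
For $|p|\le8$ we have $12\le|p+b'/b|\le30$. Distinct fractions $a/b$ differ by at least $1/(4Q^2)$. This proves (i).

The second formula shows that
$$U^{-1}\Delta_*\subset\{-23\le\operatorname{Re}\tau\le-19,\ \ 2\eta\le\operatorname{Im}\tau\le1\},\qquad\eta=cQ^{-2}.$$
Let $\Omega=\{-30<\operatorname{Re}\tau<-10,\ \eta<\operatorname{Im}\tau<Y+2\}$. On the segment $|\operatorname{Re}\tau+20|\le5$, $\operatorname{Im}\tau=2$, the harmonic measure is bounded below independently of $Q$. By the maximum principle, below this segment it is at least a fixed multiple of
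$$\cos\frac{\pi(\operatorname{Re}\tau+20)}{10}\,\sinh\frac{\pi(\operatorname{Im}\tau-\eta)}{10}.$$
This proves (ii). ∎

### 3.3 A Robust Model with Determining Leaves

Write $x=(z,w)\in\mathbb C\times\mathbb C^m$, and write $f=(f^z,f^w)$ for the corresponding components of a vector field.

**Proposition 6.** *For every $\beta\in(0,1/n)$ there exist a real polynomial $q(z)$ with no zeros in $|z|<5$, a map $F$ with $qF:\mathbb C^n\to\mathbb C^m$ a real polynomial, a compact set $\mathcal K\subset\{|z|>1,\ q\ne0\}$, a number $\delta_0>0$, and a relatively open subset $O\subset\mathcal K$ of $\{z=-3\}$, with the following properties.*

*(i) Every solution of $dw/dz=F(z,w)$ through a point sufficiently near the origin is holomorphic on $|z|<5$ and passes through $O$.*

*(ii) If an entire field $f$ satisfies*
$$f^z\ne0\quad\text{and}\quad|f^w/f^z-F|<\delta_0\quad\text{on }\mathcal K,\tag{4}$$
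*then every leaf of $f$ that meets $O$ is $\beta$-determining.*

*Proof.* The construction depends on $Q$ and on an integer $\ell$. Both are fixed in Step 4.

*Step 1: the model.* Choose $R_1>R_0$ with $|J|<R_1$ on $\overline\Omega$, and let $z_i=-10\,i\,R_1$ for $i=1,\dots,m$, so that the $z_i$ lie on the negative real axis. Set
$$F_i(z,w)=\Phi(z-z_i,w_i),\qquad q(z)=\prod_{i=1}^m(z-z_i)^2(z-z_i-1)^2.$$
On $|z|<5$, let $\tau_i(z)\in\mathcal H$ be the branch of $J^{-1}(z-z_i)$ that is purely imaginary for real $z$.

For $p\in B_8$, the functions $w_i=W(\tau_i(z),p_i)$ form a holomorphic solution on $|z|<5$. Call $p$ its *label*. For each $z$, the map from labels to values of $w$ is biholomorphic onto its image. Let $O$ be the set of points over $z=-3$ with labels in the interior of $B_2$.

The solution with label $0$ is real at $z=0$. Thus (i) holds after a real translation of $w$, which is suppressed in the notation.

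*Step 2: return maps.* Let $\Delta=\{|z+3|\le1\}$. For each $i$, choose a path from $-3$ to $z_i+J(\tau_*)$ in the connected set
$$\{\operatorname{Re}z<-1,\ \ |z-z_j|>R_0\text{ for all }j\}.$$
Along this path every $\tau_j$ continues within $\mathcal H$. By adding turns around $z_i$, arrange that $\tau_i$ arrives at $\tau_*$.

An *itinerary* is a choice of $\ell$ members of $\mathcal U$ for each $i$. A solution over $\Delta$ is continued along an itinerary by performing the following moves for $i=1,\dots,m$.

1. Follow the $i$th path.
2. For each of the $\ell$ chosen maps $U$ in turn, use the parametrization $z=z_i+J(\tau)$ to extend the solution from $\Delta_*$ to $\overline\Omega$. Restrict it to $U^{-1}\Delta_*$, and identify this disc with $\Delta_*$ by $U$.
3. Return along the $i$th path.

By (3), each application of move 2 replaces $p_i$ by $Up_i$. During this move $z$ stays in the disc $|z-z_i|<R_1$. The other $\tau_j$ are single-valued there, so the other labels do not change. No pole is met, because $\overline\Omega\cup\mathcal H$ is disjoint from $\{|\tau|\le9\}$.

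The return map of an itinerary thus acts on each coordinate of the label by a word of length $\ell$ in $\mathcal U$. Let $V\subset[-1,1]$ be the set of images of $0$ under such words, and let
$$s=(3600Q^2)^{-\ell},\qquad\rho=9(144Q^2)^{-\ell}.$$
Apply Proposition 5(i) at the outermost position where two words differ. This shows that $V$ is $s$-separated and that $|V|=|\mathcal U|^\ell$. Itineraries are therefore indexed by $v\in V^m$. Their return maps $h_v^0$ are injective and satisfy
$$B(v,s)\subset h_v^0(B_1),\qquad h_v^0(B_8)\subset B(v,8\rho/9).$$

*Step 3: perturbation.* Cover each of the $m$ paths by a fixed finite chain of small discs. Let $\mathcal K\subset\{|z|>1,\ q\ne0\}$ be a compact neighborhood of all the solution graphs used above. These are the graphs over $\Delta$, over the chains, and over $\overline\Omega$, for all itineraries and all initial labels in $B_8$.

Suppose that $f$ satisfies (4). Label the solutions $w_p(z)$ of $dw/dz=f^w/f^z$ by their values at $z=-3$, as in the model. Their graphs lie in leaves of $f$. If $\delta_0$ is small, continuous dependence shows that they continue along all itineraries within $\mathcal K$, with return maps $h_v$ uniformly close to $h_v^0$. By stability of the topological degree,
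$$B(v,s)\subset h_v(B_2),\qquad h_v(B_8)\subset B(v,\rho)\subset B_2.\tag{5}$$

Let $g$ be entire, with $|g|\le1$ on $\mathcal K$. Apply the two-constants theorem along the chains, and on $\Omega$ once for each of the $m\ell$ chosen maps. For every $p\in B_8$ and $v\in V^m$, Proposition 5(ii) gives
$$\max_{z\in\Delta}|g(z,w_{h_v(p)}(z))|\le\Big(\max_{z\in\Delta}|g(z,w_p(z))|\Big)^{\kappa},\qquad\kappa=c_Q(c_1Q^{-2})^{m\ell},\tag{6}$$
where $c_Q\in(0,1)$ does not depend on $\ell$.

*Step 4: choice of parameters.* By (5) and Proposition 4, for every $\psi$ there is $v\in V^m$ with
$$I(\psi\circ h_v)\le\theta I(\psi),\qquad[\psi\circ h_v]_{B_2}\ge[\psi]_{B_2}-C\log(1/s)\,I(\psi),\tag{7}$$
where
$$\theta=C\,25^\ell\log^2(1/s)\,(c_0Q^2)^{-\ell}.$$
For fixed large $Q$,
$$\lim_{\ell\to\infty}\frac{\log\kappa}{\log\theta}=m\,\frac{\log(Q^2/c_1)}{\log(c_0Q^2/25)}.$$
This limit tends to $m$ as $Q\to\infty$. Since $m+1<1/\beta$, we can fix $Q$, and then $\ell$, so that
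$$\theta<1,\qquad1+\frac{\log\kappa}{\log\theta}\le\frac1\beta.\tag{8}$$
This choice fixes $F$, $\mathcal K$, $\delta_0$, and $O$.

*Step 5: iteration.* Let $p^0\in B_2$, and suppose that $|g(z,w_{p^0}(z))|\le e^{-N}$ on $\Delta$. Fix $z\in\Delta$, and set $\psi_0(p)=g(z,w_p(z))$. Assume that $\psi_0\not\equiv0$, since otherwise the bound below is trivial. Let $L=-[\psi_0]_{B_2}$, so that $0\le I(\psi_0)\le L$.

Use (7) repeatedly to choose $\psi_k=\psi_{k-1}\circ h_{v_k}$. Then $I(\psi_k)\le\theta^kL$. Summing the losses in (7) gives $[\psi_k]_{B_2}\ge-CL$, with $C$ independent of $k$.

On the other hand, the label $h_{v_1}\circ\dots\circ h_{v_k}(p^0)$ is reached from $p^0$ by $k$ itineraries. Hence (6) gives $\log|\psi_k(p^0)|\le-\kappa^kN$.

Take the least $k$ with $\theta^k(L+1)\le1/10$. Proposition 4(iii) yields $\kappa^kN\le CL+\log2$. By (8),
$$N\le C(L+1)^{1+\log\kappa/\log\theta}\le C(L+1)^{1/\beta}.$$
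Thus $|g|\le Ce^{-cN^\beta}$ on $\{(z,w_p(z)):z\in\Delta,\ p\in B_2\}$. This set has nonempty interior in $\mathbb C^n$, so (2) follows. ∎

## 4. Genericity of Determining Leaves

The model is now modified so that it captures every leaf near the origin and vanishes there to high order. The high-order vanishing allows it to be added to a given system as a small perturbation.

**Proposition 7.** *Let $\beta\in(0,1/n)$ and $j\ge2$. There exist $\epsilon>0$ and a real polynomial field $\sigma$, with no terms of degree less than $j$, that have the following property. For every entire field in some neighborhood of $\sigma$ in the topology of locally uniform convergence, all leaves that meet $B_{\epsilon/2}$ are $\beta$-determining.*

*Proof. Step 1: a homogeneous field whose leaves escape.* The solutions of $\dot y_i=y_i^j$, $i=1,\dots,n$, are
$$y_i(t)=y_i(0)\big(1-(j-1)y_i(0)^{j-1}t\big)^{-1/(j-1)}.$$
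For $y(0)\ne0$, let $t$ move radially toward the blow-up time of a coordinate of largest initial modulus. Then $y(t)$ tends to infinity in the direction of a nonzero vector whose entries are $0$ or $(j-1)$th roots of unity.

There are finitely many such vectors. Choose a real linear isomorphism $y\mapsto(z,w)$ such that $z$ vanishes at none of them. The transformed field $u$ is real and homogeneous of degree $j$, it vanishes only at the origin, and $z$ is unbounded on each of its leaves.

For $x\in\partial B_{1/2}$, consider the component containing $x$ of the set $\{|z|<1\}$ in the leaf of $x$. It has a boundary point in the leaf. Near that point, $z=z_0\exp(\zeta^l)$ in a suitable local coordinate $\zeta$, so the component also has a boundary point $y$ with $u^z(y)\ne0$. Call such a point an *exit point* of $x$.

Points near $x$ have exit points near $y$. By compactness, all exit points can be chosen in one polydisc $B_{R_2}$. By homogeneity, every $x\in\Sigma:=\partial B_{\epsilon/2}$ has an exit point from $\{|z|<\epsilon\}$ in $B_{R_2\epsilon}$.

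*Step 2: switching to the model.* Take the objects of Proposition 6. Fix $\epsilon<1$ so small that part (i) of that proposition applies to every point of $B_{2R_2\epsilon}$. For $k\ge j$, let
$$\sigma_k=u+(z/\epsilon)^k\,q(z)\,(1,F).$$
This is a real polynomial field with no terms of degree less than $j$. As $k\to\infty$, the following limits hold locally uniformly:
$$\sigma_k\to u\ \text{ on }\{|z|<\epsilon\},\qquad\frac{\sigma_k}{(z/\epsilon)^kq}\to(1,F)\ \text{ on }\{|z|>\epsilon,\ q\ne0\}.\tag{9}$$
In particular, $\sigma_k$ satisfies (4) for large $k$.

We claim that, for large $k$, the leaf of $\sigma_k$ through every point of $\Sigma$ meets $O$. Fix $x\in\Sigma$ and an exit point $y\in B_{R_2\epsilon}$ of $x$. Choose $B(y,4\rho')\subset B_{2R_2\epsilon}$ on which $u^z/u^z(y)$ and $q/q(y)$ have real part at least $1/2$. Choose angles $\vartheta_k\to\arg z(y)$ such that $e^{ik\vartheta_k}q(y)/u^z(y)>0$.

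At the points of this polydisc with $\arg z=\vartheta_k$, the two terms of $\sigma_k^z$ cannot cancel:
$$|\sigma_k^z|\ge c\,(1+|z/\epsilon|^k),\qquad|\sigma_k^w|\le C\,(1+|z/\epsilon|^k).$$
The slope $dw/dz$ over this ray is therefore bounded by a constant $C_1$ independent of $k$.

Fix $\eta>0$ so small that $2\eta\epsilon(1+C_1)<\rho'$, and that the point with $z=(1-\eta)z(y)$ on the local $u$-leaf of $y$ lies in $B(y,\rho')$. This point is joined to $x$ by a path in the $u$-leaf that stays in $\{|z|<\epsilon\}$.

By the first limit in (9), for all $x'$ in a neighborhood of $x$ and all large $k$, the $\sigma_k$-leaf of $x'$ contains a point of $B(y,2\rho')$ with $z=(1-\eta)\epsilon e^{i\vartheta_k}$. Follow the leaf over the ray until $|z|=(1+\eta)\epsilon$. By the slope bound, it stays in $B(y,3\rho')$.

By the second limit in (9) and Proposition 6(i), for large $k$ every leaf through the compact set $B(y,3\rho')\cap\{|z|=(1+\eta)\epsilon\}$ continues to $O$ within $\{|z|\ge(1+\eta)\epsilon\}$. A finite cover of $\Sigma$ proves the claim. Fix such a $k$ and set $\sigma=\sigma_k$.

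*Step 3: openness.* Condition (4) is open, and it makes the field transverse to $O$. Since $\Sigma$ is compact, the property that every point of $\Sigma$ lies on a leaf meeting $O$ also persists near $\sigma$.

Finally, every leaf that meets $B_{\epsilon/2}$ meets $\Sigma$. Otherwise the corresponding solution would exist and be bounded for all complex times, and would be constant by Liouville's theorem. Proposition 6(ii) completes the proof. ∎

Let $\mathcal D_{\beta,R}$ be the interior, in $\mathcal X$, of the set of fields for which every leaf meeting $B_R$ is $\beta$-determining.

**Proposition 8.** *Let $\beta\in(0,1/n)$ and $R>0$. If $\mathcal C$ is a compact set of real polynomial fields of bounded degree, then $\{\xi\in\mathcal X:\xi+\mathcal C\subset\mathcal D_{\beta,R}\}$ is open and dense. In particular, $\mathcal D_{\beta,R}$ is open and dense.*

*Proof.* Openness follows from the compactness of $\mathcal C$. For density, let $\xi$ be a polynomial field. Choose $j\ge2$ greater than the degrees of all members of $\xi+\mathcal C$, and take $\sigma$ and $\epsilon$ from Proposition 7. For $S\ge1$, set
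$$\sigma^S(x)=S^{j-1/2}\sigma(x/S).$$
This field has fixed degree, and its coefficients are $O(S^{-1/2})$. Hence $\sigma^S\to0$ in $\mathcal X$ as $S\to\infty$.

On the other hand, uniformly for $f_0\in\xi+\mathcal C$,
$$S^{1/2-j}(f_0+\sigma^S)(Sx)=\sigma(x)+S^{1/2-j}f_0(Sx)\longrightarrow\sigma(x)$$
locally uniformly. For large $S$, Proposition 7 therefore applies to the rescaling of $f_0+\sigma^S$, and to the rescaling of every field close to it in $\mathcal X$. All leaves of these fields that meet $B_{S\epsilon/2}$ are $\beta$-determining. Thus $\xi+\sigma^S+\mathcal C\subset\mathcal D_{\beta,R}$ for large $S$. ∎

Let $\mathcal G$ be the intersection of the sets $\mathcal D_{\beta,R}$ over rational $\beta\in(0,1/n)$ and positive integers $R$. It is a residual, hence dense, subset of $\mathcal X$.

## 5. Convergence of the SLDMD Algorithm

**Theorem 1.** *Let $n\ge2$.*

*(i) For every $\beta\in(0,1/n)$ and $R>0$, there is an open and dense set of fields $f\in\mathcal X$ with the following property. For every $T>0$ and every nonconstant solution $\gamma:[0,T]\to\mathbb R^n$ with $|\gamma(0)|\le R$, there is $C$ such that*
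$$\|A_f-P_rA_fP_d\|+\max_i\|f_i-\hat f_{M,i}\|_{\mu_r}\le C\exp(-M^\beta)$$
*for every $M$ and every partition of $[0,T]$ into $M$ intervals. The polynomial fields in this set are dense in $\mathcal X$.*

*(ii) If $f\in\mathcal G$, then for every nonconstant solution segment, uniformly over partitions,*
$$\|A_f-P_rA_fP_d\|=\exp\big(-M^{1/n+o(1)}\big).$$
*The error of the best approximation of $A_f$ of rank at most $M$ has the same form.*

*(iii) For a residual set of $\xi\in\mathcal X$, the field $f_0+\varepsilon\xi$ belongs to $\mathcal G$ for every real polynomial field $f_0$ and every real $\varepsilon\ne0$.*

*Proof.* Fix $\beta<\beta'<1/n$, and let $f\in\mathcal D_{\beta',R}$. Let $g\in H_r$ be a unit vector orthogonal to $r_1,\dots,r_M$. Such functions are uniformly bounded on each polydisc.

By Proposition 3(i), $|g|\le Ce^{-cM}$ on one of finitely many fixed discs in the leaf of $\gamma$. By (2), $|g|\le C\exp(-cM^{\beta'})$ on $B_1$. The same bound then holds for every Taylor coefficient of $g$. Together with (1), this gives
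$$\|A_f^*g\|\le\|A_f\|\,\|\Pi_kg\|_{\mu_r}+\|(I-\Pi_k)A_f\|\le Ce^{Ck\log(k+1)-cM^{\beta'}}+Ce^{-ck}.$$
Take $k=\lceil M^{(\beta+\beta')/2}\rceil$ and apply Proposition 1. This proves the estimate in (i). The polynomial fields are dense in every open subset of $\mathcal X$, which proves the last claim of (i).

Part (ii) follows from this estimate and Proposition 2.

For (iii), apply Proposition 8 to the set of polynomial fields whose degree and coefficients are bounded by $l$. Intersect the resulting sets over all integers $l$ and $R$ and all rational $\beta$. For $\xi$ in the intersection, $\xi+f_0/\varepsilon\in\mathcal G$. Multiplication by $\varepsilon$ does not change the leaves. ∎

Convergence in $H_r$ implies locally uniform convergence of all derivatives. The model $\hat f_M$ therefore also recovers every nondegenerate equilibrium of $f$ and the eigenvalues of its linearization, including equilibria that the observed trajectory never approaches.

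Genericity in Theorem 1 is topological. The next result gives convergence, without a rate, outside a set of Lebesgue measure zero. Let $\mathcal P_j$ be the space of real fields $f_0(x)+\phi(x)x$, where $f_0$ has degree at most $j$ and $\phi$ is a homogeneous scalar polynomial of degree $j$. These finite-dimensional spaces increase with $j$ and exhaust the polynomial fields.

**Theorem 2.** *For all sufficiently large $j$ and almost every $f\in\mathcal P_j$, every nonconstant solution segment satisfies $\|A_f-P_rA_fP_d\|\to0$ as $M\to\infty$, for arbitrary partitions.*

*Proof.* The complexification of $\mathcal P_j$ is the space of sections of $T\mathbb P^n\otimes\mathcal O(j-1)$. Coutinho and Pereira (2006) proved that, for large $j$, a section outside a countable union of proper algebraic subsets has no proper invariant algebraic subvariety of positive dimension. The real points of that union form a null set. Let $f$ lie outside it.

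Let $H_\infty$ be the hyperplane at infinity. Let $Z$ be the set of points of $H_\infty$ whose local orbit, constant or not, stays in $H_\infty$. This set is defined by the vanishing of all iterated derivatives, along the field, of a local equation of $H_\infty$. It is therefore analytic and invariant. By Chow's theorem it is algebraic, and hence finite.

Suppose that a nonzero entire function $g$ vanishes on $\gamma$. The common zero set of the functions $A_f^kg$, $k\ge0$, is a proper invariant analytic subset of $\mathbb C^n$ that contains $\gamma$. Let $\mathcal V$ be an irreducible component of positive dimension. It is also invariant.

Near a point of $H_\infty\setminus Z$, choose a flow box $\mathbb D\times B$ in which some transversal $\{t_*\}\times B$ misses $H_\infty$. Each disc $\mathbb D\times\{b\}$ meets $H_\infty$ in a discrete set, whose complement is connected. Invariance shows that, in this box,
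$$\mathcal V=(\mathbb D\times\mathcal V_*)\setminus H_\infty,$$
where $\mathcal V_*$ is the slice of $\mathcal V$ at $t_*$. The closure of $\mathcal V$ is thus analytic in $\mathbb P^n\setminus Z$.

By the Remmert–Stein theorem, the closure is analytic across the finite set $Z$. By Chow's theorem, it is algebraic (see Chirka, 1989, for both results). This contradicts the choice of $f$. Hence no nonzero entire function vanishes on $\gamma$.

Now let $g_M\perp r_1,\dots,r_M$ be unit vectors. By Proposition 3(i) and the identity theorem, every weak limit point of $(g_M)$ vanishes on $\gamma$, and is therefore zero. Since $A_f^*$ is compact, $\|A_f^*g_M\|\to0$. Proposition 1 completes the proof. ∎

## 6. Occupation Kernel Regression with Noise

Let the measured signal $\tilde\gamma:[0,T]\to\mathbb R^n$ be continuous, with $\sup|\tilde\gamma-\gamma|\le\delta\le1/2$. Form $\tilde r_j$ and $\tilde D$ from $\tilde\gamma$ using the uniform partition. The OKR estimate $\tilde f$ (Li and Rosenfeld, 2020) has components that minimize
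$$\sum_{j=1}^M\big(\langle g,\tilde r_j\rangle-\tilde D_{ij}\big)^2+\lambda\|g\|_{\mu_r}^2,\qquad g\in H_r.\tag{10}$$
The noise enters both the Gram matrix and the displacements.

**Theorem 3.** *Let $f\in\mathcal G$, let $\gamma$ be a nonconstant solution segment, and let $X\subset\mathbb R^n$ be compact with nonempty interior. If $M\le\delta^{-1/2}$ and $\lambda=M\delta^2$, then for every $\beta\in(0,1/n)$,*
$$\sup_X|\tilde f-f|\le C\exp\big(-\min\{M,\log(1/\delta)\}^\beta\big).$$
*The exponent is optimal. For every small $\delta$ there is $f'\in\mathcal X$ with $\|f'-f\|_{\mathcal X}\le1$ whose solution from $\gamma(0)$ stays within $\delta$ of $\gamma$ on $[0,T]$, and*
$$\sup_X|f'-f|\ge\exp\big(-C(\log(1/\delta))^{1/n}\log\log(1/\delta)\big).$$

*Proof.* Each residual of $f_i$ in (10) is $O(\delta)$, so the objective at $f_i$ is at most $CM\delta^2$. The difference $g=\tilde f_i-f_i$ therefore satisfies
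$$\|g\|_{\mu_r}\le C,\qquad\sum_j\langle g,\tilde r_j\rangle^2\le CM\delta^2.$$
The Cauchy–Schwarz inequality and the local Lipschitz bound on $g$ give
$$\Big|\int_0^{t_j}g(\gamma(t))\,dt\Big|\le CM\delta\le C\delta^{1/2}\quad\text{for all }j.$$
Proposition 3(ii) and (2), applied with an exponent between $\beta$ and $1/n$, prove the upper bound.

For the lower bound, use the uniform partition into $M'=\lceil C_2\log(1/\delta)\rceil$ intervals. By counting dimensions, there is a polynomial $g$ of degree at most $k=\lceil(n!M')^{1/n}\rceil$, with $\|g\|_\nu=1$, that is orthogonal to the corresponding occupation kernels. Proposition 3(i) gives $|g\circ\gamma|\le Ce^{-cM'}$ on $[0,T]$.

If $C_2$ is large, Grönwall's inequality shows that the solution of $f'=f+(g,0,\dots,0)$ stays within $\delta$ of $\gamma$. Since $X$ has interior, the coefficients of $g$ are at most $C^k\sup_X|g|$. Hence $\sup_X|g|\ge e^{-Ck\log k}$. ∎

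## 7. Example

The genericity assumption cannot be removed. The Duffing oscillator $\dot x_1=x_2$, $\dot x_2=x_1-x_1^3$, used in the experiments of Abudia et al. (2024), conserves
$$\mathcal E=\tfrac12x_2^2-\tfrac12x_1^2+\tfrac14x_1^4.$$
The function $g=\mathcal E-\mathcal E(\gamma(0))$ is orthogonal to all occupation kernels of $\gamma$, while
$$\langle A_f(x_1x_2),g\rangle=\langle x_2^2+x_1^2-x_1^4,\,g\rangle=-6\mu_r^4\ne0.$$
By Proposition 1, SLDMD does not converge in norm on any single trajectory of this system.

Now add $\varepsilon\xi$ to the dynamics, with $\xi$ as in Theorem 1(iii). For every $\varepsilon\ne0$, every nonconstant segment of the perturbed system gives norm convergence with exponent $1/2$.

## 8. Conclusion

For a generic system, any one nonconstant trajectory segment provides the data richness that SLDMD needs. The resulting error has the same exponent $1/n$ as the best approximation of equal rank. Regularization attains the optimal exponent under bounded noise.

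The constants depend on the system and the segment, and no useful bound on their size is claimed. The lower bound in Theorem 3 shows that accurate recovery from one segment requires very precise measurements, whatever method is used. It remains open whether the optimal exponent holds almost everywhere in the setting of Theorem 2, or almost surely under a Gaussian process prior.
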